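# Maximal Inequalities and Random Brackets for Classes of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the countable classes of sets on which the empirical process is tight for every stationary sequence that has a given marginal and satisfies Bernstein's inequality. They are the pregaussian classes whose entropy with random brackets is $o(1/\varepsilon)$, a random bracket being required to hold at each point with probability $1/2$ only. When the marginal is also arbitrary there is a dichotomy: either tightness always holds, or the uniform law of large numbers can be arbitrarily slow. A V-C class of dimension two belongs to the second case.

## 1 Introduction

In 1978, Dudley [7] proved the empirical central limit theorem for i.i.d. observations and two families of classes of sets: V-C classes, and classes with a small entropy with inclusion. The second result was extended to functions by Ossiander [13] and refined by Andersen, Giné, Ossiander and Zinn [2]. For sets, the i.i.d. problem was settled by Giné and Zinn [10] and Talagrand [16]. A countable class is Donsker if and only if it is pregaussian and the logarithm of its number of traces on the sample is $o(\sqrt n)$ in probability.

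Doukhan, Massart and Rio [6] adapted bracketing to $\beta$-mixing sequences. Dedecker and Louhichi [5] then isolated what the method needs: a maximal inequality over finite families of bounded functions, usually deduced from an inequality of Bernstein or Rosenthal type. Any stationary sequence satisfying it has a tight empirical process on the classes with a finite bracketing integral. This scheme is still in use, see Dedecker, Kroll, Merlevède and Wendler [4].

The theorem of [5] suggests a converse question. *If all we know about a stationary sequence is such an inequality, on exactly which classes is its empirical process tight?* In particular, is bracketing needed, and are V-C classes included?

The closest results we know of concern laws of large numbers. Building on work of Stute and Topsøe, van Handel [20] showed that finite bracketing numbers for all marginals are equivalent to the uniform ergodic theorem for all stationary sequences. Using a construction from [1], he also noted that the bracketing numbers of a V-C class may grow arbitrarily fast. This leaves our question open: we shall see that such growth does not prevent tightness.

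We answer the question for countable classes of sets. Bracketing is necessary and sufficient, provided that the brackets are drawn at random and may fail at any given point with probability $1/2$. For a fixed marginal, Bernstein's inequality forces tightness exactly when the class is pregaussian and the corresponding entropy is $o(1/\varepsilon)$. It does so for all marginals exactly when this entropy is uniformly bounded at the single scale $1/30$. Classes of functions are not treated.

Section 2 fixes the framework. The results are stated in Section 3, and Section 4 compares our condition with the two conditions of Dudley. Sufficiency is proved in Section 5. Necessity, which is the main part of the work, occupies Section 6. Section 7 deals with arbitrary marginals, and the Appendix contains two elementary lemmas.

## 2 Empirical process, Bernstein sequences and maximal inequalities

Let $X=(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in a Polish space $\mathcal X$, with marginal $P$. Put $P_n=n^{-1}\sum_{t=1}^n\delta_{X_t}$ and $Z_n=\sqrt n(P_n-P)$. Throughout, $\mathcal C$ is a nonempty countable class of Borel sets, $d(A,B)=P(A\Delta B)$, and $c$ denotes absolute constants.

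We say that $Z_n$ is *tight on* $\mathcal C$ if $(\mathcal C,d)$ is totally bounded and, for every $\eta>0$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{A,B\in\mathcal C,\ d(A,B)\le\delta}|Z_n(A)-Z_n(B)|>\eta\Big)=0.\tag{2.1}$$
Together with finite-dimensional convergence, this gives weak convergence to a tight limit in $\ell^\infty(\mathcal C)$ (see [19], Section 1.5).

Let $W$ be the centered Gaussian process on $\mathbb L^2(P)$ with covariance $P(fg)$. The class $\mathcal C$ is *pregaussian* if $W$ has a bounded and uniformly $d$-continuous version on $\mathcal C$. In that case $\mathcal C$ is totally bounded, and $\omega(\delta)=\mathbb E\sup_{d(A,B)\le\delta}|W(A)-W(B)|$ tends to zero with $\delta$.

**Definition 2.1.** *$X$ is a Bernstein sequence if there is a constant $K$ such that, for all $n\ge1$, $p\ge2$ and bounded Borel $g$,*
$$\|Z_n(g)\|_p\le K\Big(\sqrt p\,\|g\|_2+\frac{p\|g\|_\infty}{\sqrt n}\Big).\tag{2.2}$$
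*It is standard if, in addition, it is ergodic and $Z_n(f)$ converges in law to a centered, possibly degenerate, normal variable for every $f\in\mathbb L^2(P)$.*

Inequality (2.2) holds for i.i.d. sequences, for uniformly mixing sequences with $\sum\sqrt{\phi(k)}<\infty$ (Samson [15]), and for reversible Markov chains with a spectral gap (see Paulin [14]). If $X$ is a Bernstein sequence and $Z_n$ converges to a tight Gaussian process, then (2.1) holds. Indeed $Z_n$ is asymptotically equicontinuous for the $\mathbb L^2$ distance of the limit ([19], Example 1.5.10), which is at most $K\sqrt{2d}$.

Let $b\in\,]1,\infty]$. We say that $X$ satisfies $(M_b)$ if it satisfies inequality (3.1) of [5]. That is, for some $K'$, all $n$, and all finite families $\mathcal G$ of centered functions with $\|g\|_2\le\delta$ and $\|g\|_\infty\le m$,
$$\mathbb E\max_{g\in\mathcal G}|Z_n(g)|\le K'\Big(\delta\sqrt H+m^{\frac{b+1}{b-1}}\delta^{\frac2{1-b}}\frac H{\sqrt n}\Big),\qquad H=1\vee\log|\mathcal G|.$$
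Bernstein sequences satisfy $(M_\infty)$: take $p=2H$ in (2.2). Set $\theta=b/(b+1)$, with $\theta=1$ if $b=\infty$. Applying $(M_b)$ with $\delta\vee m(H/n)^{\theta-1/2}$ in place of $\delta$ gives, for some $K$,
$$\mathbb E\max_{g\in\mathcal G}|Z_n(g)|\le K\big(\delta\sqrt H+m\sqrt n\,(H/n)^\theta\big).\tag{2.3}$$
After doubling $K$, the functions need not be centered.

## 3 From maximal inequalities to random brackets

A *bracket* is a pair $B=(L,U)$ of Borel sets with $L\subset U$. It *catches $C$ at $x$* if $\mathbf 1_L(x)\le\mathbf 1_C(x)\le\mathbf 1_U(x)$. Its size relative to $C$ is
$$\sigma(B,C)=P\big((L\Delta C)\cup(U\Delta C)\big).$$
When $L\subset C\subset U$, this is the usual size $P(U\setminus L)$. Random brackets take finitely many values. They are defined on an auxiliary space, with probability $\mathbf P$ and expectation $\mathbf E$.

**Definition 3.1.** *A random $\varepsilon$-bracketing of a finite class $\mathcal D$ with $N$ brackets is a family $(B_C)_{C\in\mathcal D}$ of random brackets such that:*

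1. *in every realization, there are at most $N$ distinct brackets among the $B_C$;*
2. *in every realization, $\sigma(B_C,C)\le\varepsilon$ for all $C\in\mathcal D$;*
3. *$\mathbf P(B_C\text{ catches }C\text{ at }x)\ge1/2$ for all $C\in\mathcal D$ and $x\in\mathcal X$.*

*Let $\mathbb H_*(\mathcal D,\varepsilon,P)$ be the logarithm of the least possible $N$. The entropy with random brackets $\mathbb H_*(\varepsilon)=\mathbb H_*(\mathcal C,\varepsilon,P)$ is its supremum over the finite subclasses $\mathcal D$ of $\mathcal C$.*

Denote by $\mathbb H_{[\,]}(\varepsilon)$ the ordinary entropy with inclusion. Denote by $\mathbb H_0(\varepsilon)$ the logarithm of the largest cardinality of an $\varepsilon$-separated subclass, that is, one with mutual distances $d>\varepsilon$. Two sets which share a bracket of size at most $\varepsilon$ are within $2\varepsilon$ of each other, so that
$$\mathbb H_0(2\varepsilon)\le\mathbb H_*(\varepsilon)\le\mathbb H_{[\,]}(\varepsilon).\tag{3.1}$$

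**Theorem 3.2.** *Let $\mathcal C$ be a countable class of Borel sets and $P$ a probability on $\mathcal X$. The following are equivalent.*

1. *$Z_n$ is tight on $\mathcal C$ for every Bernstein sequence with marginal $P$.*
2. *$Z_n$ converges weakly in $\ell^\infty(\mathcal C)$ to a tight Gaussian process for every standard Bernstein sequence with marginal $P$.*
3. *$\mathcal C$ is pregaussian and $\varepsilon\,\mathbb H_*(\varepsilon)\to0$ as $\varepsilon\to0$.*

Under the weaker inequalities $(M_b)$ we have a sufficient condition.

**Theorem 3.3.** *Let $X$ satisfy $(M_b)$ for some $b\in\,]1,\infty]$. Then $Z_n$ is tight on the countable class $\mathcal C$ provided that*
$$\int_0^1\sqrt{\mathbb H_0(u^2)}\,du<\infty\quad\text{and}\quad\lim_{\varepsilon\to0}\varepsilon^{1-1/b}\,\mathbb H_*(\varepsilon)=0.\tag{3.2}$$

When the marginal is arbitrary, all these inequalities single out the same classes.

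**Theorem 3.4.** *For a countable class $\mathcal C$ of Borel sets, the following are equivalent.*

1. *$Z_n$ is tight on $\mathcal C$ for every stationary sequence, with any marginal, which satisfies $(M_b)$ for some $b\in\,]1,\infty]$.*
2. *There is a positive sequence $r_n\to0$ such that $\sup_{C\in\mathcal C}|P_n(C)-P(C)|=O_{\mathbb P}(r_n)$ for every $P$ and every standard Bernstein sequence with marginal $P$.*
3. *$\sup_P\mathbb H_*(\mathcal C,1/30,P)<\infty$.*
4. *There is $v<\infty$ such that $\sup_P\mathbb H_*(\mathcal C,\varepsilon,P)\le v\log(2/\varepsilon)$ for all $\varepsilon\in\,]0,1]$.*

**Remark 3.5.** For sets, the condition of [5] reads $\int_0^1\sqrt{\mathbb H_{[\,]}(u^{2b/(b-1)})}\,du<\infty$. It implies (3.2), by (3.1) and monotonicity. Section 4.2 shows that it is strictly stronger. For $b<\infty$, the first half of (3.2) follows from the second.

**Remark 3.6.** Suppose that the integral in (3.2) is finite. By Theorems 3.2 and 3.3, the condition $\varepsilon\mathbb H_*(\varepsilon)\to0$ is then also necessary and sufficient for tightness under $(M_\infty)$. For a fixed marginal and $b<\infty$, we do not claim that (3.2) is necessary.

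**Remark 3.7.** The sequences constructed for the converse satisfy (2.2) with an absolute constant. No mixing property is claimed for them: their role is to show what the inequalities alone can give.

## 4 Comparison with Dudley's two conditions

### 4.1 The V-C property is not sufficient

Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$, let $\mathcal X=\mathbb K^2$ with the discrete topology, and let $\mathcal C$ be the class of lines. Its V-C dimension is two. Take $P$ uniform on $\mathbb F_q^2$, where $q\ge16$ is a power of two. Let $\mathcal D$ consist of the lines $y=\alpha x+\beta$ with $\alpha,\beta\in\mathbb F_q$.

Consider a random $1/30$-bracketing $(L_\ell,U_\ell)$ of $\mathcal D$ with $N$ brackets. We always have $P(U_\ell)\le1/q+1/30\le1/8$. Call $U$ *heavy* for $\ell$ if it contains at least $q/4$ of the $q$ points of $\ell\cap\mathbb F_q^2$. On average $U_\ell$ contains at least half of these points, so it is heavy for $\ell$ with probability at least $1/3$.

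On the other hand, for uniform $(\alpha,\beta)$ the values $\alpha x+\beta$ are pairwise independent. By Chebyshev's inequality, a fixed $U$ with $P(U)\le1/8$ is heavy for a proportion at most $8/q$ of the lines. Hence $N\ge q/24$, and Condition 3 of Theorem 3.4 fails.

**Corollary 4.1.** *There is a countable class of V-C dimension two with the following property. For every positive sequence $r_n\to0$, there is a standard Bernstein sequence for which $\sup_C|P_n(C)-P(C)|$ is not $O_{\mathbb P}(r_n)$.*

Thus the central limit theorem for V-C classes cannot be deduced from (2.2) and finite-dimensional convergence, by any method.

### 4.2 No growth condition on ordinary brackets is necessary

Let $q_j\ge5$ be arbitrary integers. Let $\mathcal X$ be the disjoint union of the cubes $\mathcal X_j=\{0,1\}^{q_j}$, $j\ge1$, and let $P$ spread the mass $2^{-j}$ uniformly on $\mathcal X_j$. The class $\mathcal C$ consists of all the Hamming balls of radius $q_j/8$ in the cubes $\mathcal X_j$. By Hoeffding's inequality, such a ball fills a proportion at most $e^{-9q_j/32}\le1/4$ of its cube.

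If an ordinary bracket $(L,U)$ of size at most $2^{-j-2}$ contains a ball of $\mathcal X_j$, then $U$ fills at most half of $\mathcal X_j$. The centers of the balls contained in $U$ are at distance more than $q_j/8$ from $\mathcal X_j\setminus U$. By concentration on the cube ([17], Proposition 2.1.1), their proportion is at most $2e^{-q_j/64}$. Therefore
$$\mathbb H_{[\,]}(2^{-j-2})\ge q_j/64-\log2,$$
which grows as fast as we please.

Now let $\varepsilon<1$, $J=\lceil\log_2(1/\varepsilon)\rceil$ and $k=\lceil8\log(2/\varepsilon)\rceil$. The bracket $(\emptyset,\bigcup_{j>J}\mathcal X_j)$ serves for all $j>J$. If $j\le J$ and $q_j\le k$, use the brackets $(C,C)$. If $j\le J$ and $q_j>k$, draw a uniform set $I_j$ of $k$ coordinates, and give the ball with center $a$ the bracket $(\emptyset,U)$, where
$$U=\big\{x\in\mathcal X_j:\ \#\{i\in I_j:x_i\ne a_i\}\le k/4\big\}.$$
Its size is at most $2e^{-k/8}\le\varepsilon$. By Markov's inequality, each point of the ball lies in $U$ with probability at least $1/2$. Thus $\mathbb H_*(\varepsilon)\le\log(1+J2^k)=O(\log(2/\varepsilon))$, and Theorem 3.3 applies for every $b>1$.

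## 5 Chaining

The brackets are used only in the last link of the chain.

**Lemma 5.1.** *Assume (2.3), and let $H=1\vee\mathbb H_*(\varepsilon)$ be finite. Let $\pi$ be a nearest point map onto a maximal $2\varepsilon$-separated subclass of $\mathcal C$. Then*
$$\mathbb E\sup_{C\in\mathcal C}|Z_n(C)-Z_n(\pi C)|\le cK\big(\sqrt{\varepsilon H}+\sqrt n\,(H/n)^\theta\big)+3\sqrt n\,\varepsilon .$$

*Proof.* By monotone convergence we may restrict the supremum to a finite subclass. Take two independent copies $(L_C,U_C)$ and $(L'_C,U'_C)$ of an optimal random $\varepsilon$-bracketing of it, and put
$$u_C=\mathbf 1_{U_C}+\mathbf 1_{U_C\Delta U'_C},\qquad l_C=\mathbf 1_{L_C}-\mathbf 1_{L_C\Delta L'_C}.$$
If $x\in C$, then $a=\mathbf P(x\in U_C)\ge1/2$, and $\mathbf Eu_C(x)=a+2a(1-a)\ge1$. If $x\notin C$, then $a=\mathbf P(x\in L_C)\le1/2$, and $\mathbf El_C(x)=a-2a(1-a)\le0$. Consequently $\mathbf El_C\le\mathbf 1_C\le\mathbf Eu_C$ everywhere. Both $u_C$ and $l_C$ are within $3\varepsilon$ of $\mathbf 1_C$ in $\mathbb L^1(P)$, so that
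$$\mathbf EZ_n(l_C)-3\sqrt n\,\varepsilon\le Z_n(C)\le\mathbf EZ_n(u_C)+3\sqrt n\,\varepsilon .$$
By (3.1), in each realization the functions $u_C-\mathbf 1_{\pi C}$ and $l_C-\mathbf 1_{\pi C}$ form a family of at most $2e^{3H}$ elements. They satisfy $\|g\|_\infty\le2$ and $\|g\|_2^2\le10\varepsilon$. Apply (2.3) to this family and use Fubini's theorem. ∎

**Proof of Theorem 3.2, 3 ⇒ 1.** As in [10], we stop the Gaussian chain at $\varepsilon=\eta/\sqrt n$, for a fixed $\eta>0$. Then $H=o(\sqrt n)$, and the bound of Lemma 5.1 with $\theta=1$ is $3\eta+o(1)$. Let
$$T=\{\mathbf 1_{\pi A}-\mathbf 1_{\pi B}:\ A,B\in\mathcal C,\ d(A,B)\le\delta\}.$$
This set contains $0$ and has at most $e^{2H}$ elements. Moreover $\mathbb E\max_TW\le\omega(2\delta)$ for large $n$.

By the majorizing measure theorem ([18], Theorem 2.1.1), there are subsets $T_k\subset T$ with $T_0=\{0\}$ and $|T_k|\le2^{2^k}$ such that
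$$\max_{f\in T}\sum_{k\ge0}2^{k/2}\|f-f_k\|_2\le c\,\omega(2\delta),$$
where $f_k$ is a nearest point to $f$ in $T_k$. We may take $T_k=T$ from some $k_1$ on, with $2^{k_1}\le cH$.

At level $k\ge1$, set $p=2^{k+1}$. There are at most $2^p$ links $g=f_k-f_{k-1}$. By (2.2) and Markov's inequality, each of them satisfies
$$|Z_n(g)|\le yK\big(\sqrt p\,\|g\|_2+2p/\sqrt n\big)$$
except with probability $y^{-p}$. For $y\ge4$, these probabilities sum over all links and levels to at most $2(2/y)^4$. Summing along the chains and integrating in $y$ gives
$$\mathbb E\max_{f\in T}|Z_n(f)|\le cK\big(\omega(2\delta)+H/\sqrt n\big).$$
The expectation of the supremum in (2.1) thus has upper limit at most $cK\omega(2\delta)+6\eta$. Let $\eta$ and $\delta$ tend to zero. ∎

**Proof of Theorem 3.3.** Total boundedness follows from (3.2). Put $\varepsilon_k=4^{-k}$ and $h_k=1\vee\mathbb H_0(2\varepsilon_k)$. Let $\pi_k$ be the map of Lemma 5.1 for $\varepsilon_k$. Fix $\eta>0$ and $k_0$, and let $k_1$ be the first integer with $\varepsilon_{k_1}\le\eta/\sqrt n$. Since $\theta(1-1/b)=2\theta-1>0$, we obtain from (3.1) and (3.2) that
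$$n^{1/2-\theta}\Big(\sum_{k=0}^{k_1}h_k^\theta+\big(1\vee\mathbb H_*(\varepsilon_{k_1})\big)^\theta\Big)\to0\quad\text{and}\quad\varepsilon_{k_1}\mathbb H_*(\varepsilon_{k_1})\to0.$$
Apply (2.3) to the links $\mathbf 1_{\pi_kC}-\mathbf 1_{\pi_{k-1}C}$ for $k_0<k\le k_1$, and to the functions $\mathbf 1_{\pi_{k_0}A}-\mathbf 1_{\pi_{k_0}B}$ with $d(A,B)\le\varepsilon_{k_0}$. Apply Lemma 5.1 at level $k_1$. We get
$$\limsup_{n\to\infty}\mathbb E\sup_{d(A,B)\le\varepsilon_{k_0}}|Z_n(A)-Z_n(B)|\le cK\sum_{k\ge k_0}2^{-k}\sqrt{h_k}+6\eta .$$
The series converges by (3.2), and (2.1) follows. ∎

## 6 From tightness to random brackets

### 6.1 Duality

We first show that a large entropy produces a random density which obeys Bernstein's inequality and is far from $1$ on some set of the class. Sandwiching functions appear as dual variables, as they do in Bazzi's work on limited independence [3]. We turn them into brackets by random sampling, in the spirit of Maurey's empirical method.

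**Proposition 6.1.** *Let $\mathcal P$ be a Borel partition with $r$ cells, and write $\bar g$ for the conditional expectation of $g$ given $\mathcal P$. Let $\mathcal Q$ be a finite Borel refinement of $\mathcal P$, and $\mathcal D$ a class of $\mathcal Q$-measurable sets. Let $m\ge1$ and $\varepsilon>0$ satisfy*
$$\mathbb H_*(\mathcal D,\varepsilon,P)>16(m\varepsilon+r).\tag{6.1}$$
*Then there are nonnegative $\mathcal Q$-measurable functions $h_1,\dots,h_M$ such that:*

(a) *$\bar h_i=1$ for every $i$, and $M^{-1}\sum_ih_i=1$;*

(b) *$M^{-1}\sum_i\exp\big(mP((h_i-1)g)\big)\le\exp(mP(g^2))$ for every Borel $g$ with $|g|\le1$;*

(c) *$\max_{C\in\mathcal D}|P((h_i-1)\mathbf 1_C)|\ge2^{-11}\varepsilon$ for at least $M/4$ indices $i$.*

*Proof.* On the null cells of $\mathcal Q$ we set $h_i=1$, and we put these cells in $U\setminus L$ for every bracket below. They can then be ignored. By conditioning, it is enough to prove (b) for $g$ in the set $\mathcal G$ of $\mathcal Q$-measurable functions bounded by $1$.

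Let $\mathcal M$ be the compact convex set of $\mathcal Q$-measurable $h\ge0$ with $\bar h=1$. Put $a=\varepsilon/256$ and $V=ma$, and define
$$Y(h)=m\max_{C\in\mathcal D}|P((h-1)\mathbf 1_C)|,\qquad w_h(g)=\exp\big(mP((h-1)g)-mP(g^2)\big).$$

*Step 1: an alternative.* For a finitely supported nonnegative measure $\Lambda$ on $\mathcal G$, let $\Psi_\Lambda(h)=\int(w_h-1)\,d\Lambda$. For a probability $\Pi$ on $\mathcal M$, let
$$\mathcal L(\Pi,\Lambda)=\int\big(Y\wedge V-\Psi_\Lambda\big)\,d\Pi .$$
This function is affine in each variable. It is continuous in $\Pi$, which ranges over a compact convex set. By the minimax theorem [8], $\max_\Pi\inf_\Lambda\mathcal L=\inf_\Lambda\max_\Pi\mathcal L$.

Suppose first that this value is at least $V/2$. An optimal $\Pi$ then satisfies $\int w_h(g)\,\Pi(dh)\le1$ for all $g\in\mathcal G$, and $\int Y\wedge V\,d\Pi\ge V/2$. Differentiating the first inequality at $g=0$ gives $\int h\,\Pi(dh)=1$. The second gives $\Pi(Y\ge V/4)\ge1/3$.

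Write $\Pi$ as the image of Lebesgue measure under a map $\Phi:[0,1]\to\mathcal M$, and let $h_i$ be the mean of $\Phi$ over $[(i-1)/M,i/M]$. Then (a) holds, and (b) follows from Jensen's inequality. These step functions converge to $\Phi$ in measure, so (c) holds for large $M$.

It remains to exclude the other case, in which some $\Lambda$ satisfies $Y\wedge V\le V/2+\Psi_\Lambda$ on $\mathcal M$. We claim that $Y\le V+2\Psi_\Lambda$. This is clear where $Y\le V$. If $Y(h)>V$, apply the inequality at $1+t(h-1)$ with $t=V/Y(h)$. As $\Psi_\Lambda$ is convex and $\Psi_\Lambda(1)\le0$, we find $V/2\le t\Psi_\Lambda(h)$, which proves the claim. Doubling $\Lambda$, we have from now on
$$Y\le V+\Psi_\Lambda\quad\text{on }\mathcal M.\tag{6.2}$$
We shall see that this contradicts (6.1).

*Step 2: upper functions.* Let $f$ be $\mathbf 1_C$ or $1-\mathbf 1_C$, with $C\in\mathcal D$. Let $h$ maximize $mP((h-1)f)-\Psi_\Lambda(h)$ over $\mathcal M$. By (6.2), the maximum is at most $ma$. Put $w=w_h$ and $s=\int g\,w(g)\,\Lambda(dg)$.

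The first order condition says that $h$ also maximizes $h'\mapsto P(h'(f-s))$ over $\mathcal M$. The latter maximum is $P(\chi)$, where $\chi$ equals, on each cell of $\mathcal P$, the maximum of $f-s$ on that cell. Hence $u=s+\chi$ satisfies
$$u\ge f,\qquad P(u-f)=P\big((h-1)(f-s)\big).$$
By the definition of $w$, we have $mP((h-1)s)=\int w\,(\log w+mP(g^2))\,d\Lambda$. Substituting these two identities in the first maximum yields
$$mP(u-f)+m\int P(g^2)\,w\,d\Lambda+\int(w\log w-w+1)\,d\Lambda\le ma.\tag{6.3}$$
All three terms are nonnegative.

*Step 3: Poisson sampling.* Put $\kappa=256$, and let $\xi$ be a Poisson random measure on $\mathcal G$ with intensity $\kappa w\Lambda$. The relative entropy of its law with respect to the Poisson law with intensity $\kappa\Lambda$ is $\kappa$ times the last term of (6.3). It is therefore at most $m\varepsilon$.

Define the following functions on $\mathcal X$:
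$$S=\frac1\kappa\int(g-\bar g)\,d\xi,\qquad R=\frac1\kappa\int(g-\bar g)^2d\xi,\qquad v=\int(g-\bar g)^2w\,d\Lambda .$$
By (6.3), $P(v)\le a$. At each point,
$$\mathbf ES=u-\bar u,\qquad \operatorname{Var}S=v/\kappa,\qquad \mathbf ER=v,\qquad\operatorname{Var}R\le4v/\kappa .$$
Where $\bar u\le2$, let $z$ be $\bar u$ rounded up to a multiple of $1/4$. Elsewhere let $z=+\infty$. There are at most $10^r$ possible functions $z$. Set
$$F=F(\xi,z)=\{S+z\ge3/4\}\cup\{R\ge1/2\}.$$

Suppose that $f(x)=1$. Apply Chebyshev's inequality to $S(x)$ if $v(x)\le1$, and to $R(x)$ if $v(x)>1$. In both cases
$$\mathbf P(x\notin F)\le\frac{v(x)\wedge1}{16}.\tag{6.4}$$
Suppose that $f(x)=0$, $u(x)\le1/4$ and $\bar u(x)\le2$. Then $\mathbf E(S+z)(x)\le1/2$, and the inequalities of Chebyshev and Markov give $\mathbf P(x\in F)\le v(x)/16+2v(x)$. Since $P(u-f)\le a$, the remaining points have measure at most $4a+a$. Altogether,
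$$\mathbf E\,P(|\mathbf 1_F-f|)\le8a.\tag{6.5}$$

*Step 4: the brackets.* Carry out Step 3 independently for $\mathbf 1_C$ and for $1-\mathbf 1_C$. This gives $F=F(\xi,z)$ and $F'=F(\xi',z')$. Consider the bracket
$$B=\big(F\setminus F',\ F\cup(\mathcal X\setminus F')\big).$$
It catches $C$ on $C\cap F$ and on $F'\setminus C$. By (6.4), it does so at each point with probability at least $15/16$. By (6.5), $\mathbf E\sigma(B,C)\le16a$, so that $\sigma(B,C)\le\varepsilon/2$ with probability at least $7/8$.

The law of $(\xi,\xi')$ has relative entropy at most $2m\varepsilon$ with respect to a law which does not depend on $C$. Lemma 8.2 lets us choose all the pairs $(\xi,\xi')$ from one random list of length at most $4e^{16m\varepsilon+3}$. For each $C$ and $x$, the resulting bracket has size at most $\varepsilon/2$ and catches $C$ at $x$ with probability at least $\frac78(\frac{13}{16}-\frac18)>\frac12$. There are at most $100^r$ pairs $(z,z')$. Lemma 8.1 now gives
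$$\mathbb H_*(\mathcal D,\varepsilon,P)\le16m\varepsilon+3+\log12+r\log100,$$
in contradiction with (6.1). ∎

### 6.2 Construction of a stationary sequence

We must use Proposition 6.1 at infinitely many scales without accumulating the constants in (2.2). To this end the densities of each scale are drawn without replacement, so that they cancel exactly before the next scale is reached.

**Proposition 6.2.** *Let $\varepsilon_k\in\,]0,1]$ and integers $n_k$ satisfy $n_k\varepsilon_k\to\infty$ and $\mathbb H_*(\varepsilon_k)\ge64n_k\varepsilon_k$. Let $\pi_j:\mathcal C\to\mathcal C$, $j\ge1$, be maps with finite range. Then there are indices $k(1)<k(2)<\cdots$ and a standard Bernstein sequence with marginal $P$ such that, for every $j$ and $(n,\varepsilon)=(n_{k(j)},\varepsilon_{k(j)})$,*
$$\mathbb P\Big(\sup_{C\in\mathcal C}\big|(P_n-P)(\mathbf 1_C-\mathbf 1_{\pi_jC})\big|\ge2^{-13}\varepsilon\Big)\ge2^{-9}.\tag{6.6}$$

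*Proof. Choice of the scales.* Let $(O_j)_{j\ge1}$ be a base of the topology of $\mathcal X$. Put $T_0=1$, and let $\mathcal P_0$ be the partition generated by the range of $\pi_1$. Given $T_{j-1}$ and $\mathcal P_{j-1}$, choose $k(j)$ larger than the previous indices, so that $(n,\varepsilon)=(n_{k(j)},\varepsilon_{k(j)})$ satisfies
$$n\ge2^jT_{j-1}^2,\qquad n\varepsilon>|\mathcal P_{j-1}|\vee2^{14}T_{j-1}.\tag{6.7}$$
Let $m_j$ be a multiple of $T_{j-1}$ in $[2n,3n]$. Some finite $\mathcal D_j\subset\mathcal C$ satisfies (6.1) with $m=m_j$ and $r=|\mathcal P_{j-1}|$. Let $\mathcal P_j$ be generated by $\mathcal P_{j-1}$, $\mathcal D_j$, $O_j$ and the range of $\pi_{j+1}$. Proposition 6.1, applied to $(\mathcal P_{j-1},\mathcal P_j)$, provides $h_{j,1},\dots,h_{j,M_j}$. Put $T_j=m_jM_j$.

*Definition of the sequence.* Take random phases $\tau_j$, uniform modulo $T_j$, with $\tau_j\equiv\tau_{j-1}$ modulo $T_{j-1}$. Call the intervals $\tau_j+lT_j+\{1,\dots,T_j\}$, $l\in\mathbb Z$, the *$j$-cycles*. Cut each of them into $M_j$ consecutive *$j$-blocks* of length $m_j$. A $j$-block is a union of $(j-1)$-cycles.

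In each $j$-cycle, assign the functions $h_{j,i}$ to the blocks by a uniform permutation. All these permutations are independent of each other and of the phases. Phases and permutations form the *environment*.

Let $h_j^t$ be the function assigned to the $j$-block containing $t$. Put $\rho_0^t=1$ and $\rho_j^t=h_1^t\cdots h_j^t$. By (a) and induction:

- $\rho_j^t$ is a probability density, whose conditional expectation given $\mathcal P_{j-1}$ is $\rho_{j-1}^t$;
- the average of $\rho_j^t$ over the times $t$ of a $j$-cycle is $1$;
- $\mathbb E\rho_j^t=1$.

Given the environment, draw independently for each $t$ a nested sequence of cells $A_j^t\in\mathcal P_j$, with $A_j^t=A$ with probability $P(\rho_j^t\mathbf 1_A)$. This is consistent by the first property. By the third, $(A_j^t)_j$ has the same unconditional law as the sequence of cells containing a point drawn from $P$. The map from a point to its sequence of cells is a Borel injection. Hence $\bigcap_jA_j^t$ is almost surely a single point $X_t$, which has law $P$.

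The sequence $X$ is stationary. Given the environment its terms are independent, and $f(X_t)$ has mean $P(\rho_j^tf)$ when $f$ is $\mathcal P_j$-measurable.

*Bernstein's inequality.* Let $n$ be arbitrary. Let $f$ be $\mathcal P_J$-measurable with $|f|\le1/4$, and put $g=e^f-1$, so that $|g|\le1/3$. Given the environment, the mean of $\exp\sum_{t=1}^nf(X_t)$ is
$$\prod_{t=1}^n\big(1+P(\rho_J^tg)\big)\le\exp\Big(nP(g)+\sum_{j=1}^JD_j\Big),\qquad D_j=\sum_{t=1}^nP\big((h_j^t-1)\rho_{j-1}^tg\big).$$
A $j$-block $I$ carrying the function $h$ contributes $m_jP((h-1)\psi_Ig)$ to $D_j$, where
$$\psi_I=\frac1{m_j}\sum_{t\in I\cap[1,n]}\rho_{j-1}^t .$$
Covering $I\cap[1,n]$ by $(j-1)$-cycles shows that $0\le\psi_I\le1\wedge\big((n+2T_{j-1})/m_j\big)$. Also $\psi_I=1$ if $I\subset[1,n]$. In particular, the $j$-cycles contained in $[1,n]$ contribute zero.

We may thus write $D_j=D'+D''+D'''$. Here $D'$ and $D''$ come from the at most two blocks which meet $[1,n]$ without being contained in it. The term $D'''$ comes from the complete blocks of at most two incomplete cycles. These blocks have total length at most $\ell_j=(n\wedge2T_j)\mathbf 1_{m_j\le n}$.

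Let $\mathbb E_j$ denote expectation given all the phases and the permutations of levels below $j$. By (b),
$$\mathbb E_je^{3D'}\vee\mathbb E_je^{3D''}\le\exp\big(9\ell'_jP(g^2)\big),\qquad\ell'_j=m_j\wedge\frac{(n+2T_{j-1})^2}{m_j}.$$
Exponential moments of sums are smaller without replacement than with replacement ([12], Theorem 4). So (b) also gives $\mathbb E_je^{3D'''}\le\exp(9\ell_jP(g^2))$. By Hölder's inequality,
$$\mathbb E_je^{D_j}\le\exp\big((6\ell'_j+3\ell_j)P(g^2)\big).$$
From (6.7) we have $m_{j+1}\ge4T_j\ge4m_j$ and $m_j\ge2^{j+1}T_{j-1}^2$. Therefore
$$\sum_j\ell_j\le3n,\qquad\sum_j\ell'_j\le\sum_{m_j\le n}m_j+\sum_{m_j>n}\frac{2n^2+8T_{j-1}^2}{m_j}\le10n.$$
Condition successively from level $J$ down to level $1$, and use $g-f\le f^2$ and $g^2\le2f^2$. We obtain
$$\mathbb E\exp\big(\sqrt nZ_n(f)\big)\le\exp\big(140\,nP(f^2)\big).\tag{6.8}$$
The partitions generate the Borel $\sigma$-algebra, so martingale convergence extends (6.8) to all Borel $f$ with $|f|\le1/4$. By Chernoff's bound, $|Z_n(g)|$ exceeds $c(\sqrt y\|g\|_2+y\|g\|_\infty/\sqrt n)$ with probability at most $2e^{-y}$, for all bounded $g$ and $y>0$. This gives (2.2). Expanding (6.8) at zero also gives
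$$\|Z_n(f)\|_2\le c\|f\|_2,\tag{6.9}$$
first for bounded $f$ and then on $\mathbb L^2(P)$.

*The sequence is standard.* Given $\tau_j$, the restrictions of $(A_j^t)_t$ to the successive $j$-cycles are i.i.d., with a law which does not depend on $\tau_j$. So $(A_j^t)_t$ is ergodic, and $Z_n(f)$ is asymptotically centered normal for $\mathcal P_j$-measurable $f$. These factors increase with $j$ and generate $X$, which is therefore ergodic. By (6.9), asymptotic normality extends to $\mathbb L^2(P)$.

*Proof of (6.6).* Let $(n,\varepsilon)=(n_{k(j)},\varepsilon_{k(j)})$, and recall that $n\le m_j/2$. With probability at least $\frac12\cdot\frac14$, the interval $[1,n]$ lies in a single $j$-block whose function $h$ satisfies the inequality in (c). Fix such an environment. Let $C$ attain the maximum in (c), and put $f=\mathbf 1_C-\mathbf 1_{\pi_jC}$. Since $\pi_jC$ is $\mathcal P_{j-1}$-measurable, (a) gives $|P((h-1)f)|\ge2^{-11}\varepsilon$.

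Let $\mu$ and $s^2$ be the conditional mean and variance of $\Sigma=n(P_n-P)(f)$. All but at most $2T_{j-1}$ of the times in $[1,n]$ belong to $(j-1)$-cycles contained in $[1,n]$. Hence
$$|\mu-nP((h-1)f)|\le4T_{j-1},$$
and (6.7) yields $|\mu|\ge2^{-12}n\varepsilon\ge1$. By conditional independence, the conditional fourth moment of $\Sigma$ is at most
$$8(\mu^4+3s^4+4s^2)\le24(\mu^2+s^2)^2.$$
The Paley–Zygmund inequality gives $|\Sigma|\ge|\mu|/2$ with conditional probability at least $3/128$, and (6.6) follows. ∎

### 6.3 End of the proof of Theorem 3.2

The implication 1 ⇒ 2 follows from the Cramér–Wold device. Assume Condition 2. The i.i.d. sequence is a standard Bernstein sequence, so $\mathcal C$ is pregaussian, and in particular totally bounded.

Suppose that $\varepsilon_k\mathbb H_*(\varepsilon_k)\ge64\eta>0$ along a sequence $\varepsilon_k\to0$. Apply Proposition 6.2 with $n_k=\lfloor\eta/\varepsilon_k^2\rfloor$, and with maps $\pi_j$ such that $d(C,\pi_jC)\le1/j$. Since $\sqrt{n_k}\,\varepsilon_k\to\sqrt\eta$, inequality (6.6) shows that (2.1) fails for a standard Bernstein sequence. As noted in Section 2, this contradicts Condition 2. ∎

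## 7 Arbitrary marginals

We now prove Theorem 3.4. The implication 4 ⇒ 1 follows from Theorem 3.3 and (3.1). The implication 1 ⇒ 2 holds with $r_n=n^{-1/2}$.

**Proof of 2 ⇒ 3.** Suppose that Condition 3 fails, and let $r_n\to0$. Put $\varepsilon_k=2^{-k}/30$, and choose $n_k\ge4^k$ with $r_{n_k}\le4^{-k}$. Choose $Q_k$ with $\mathbb H_*(\mathcal C,1/30,Q_k)\ge64n_k\varepsilon_k$, and let $P=\sum_{k\ge1}2^{-k}Q_k$.

A random $\varepsilon_k$-bracketing for $P$ is a random $1/30$-bracketing for $Q_k$. Hence Proposition 6.2 applies, with constant maps $\pi_j$. Along a subsequence, $\sup_C|P_{n_k}(C)-P(C)|\ge2^{-14}\varepsilon_k$ with probability at least $2^{-9}$. Since $\varepsilon_k/r_{n_k}\to\infty$, Condition 2 fails. ∎

**Proof of 3 ⇒ 4.** We use a reweighting argument, in the manner of boosting [9]. Let $\log N$ be the supremum in Condition 3.

If $\mathcal C$ shatters $k$ points, apply (3.1) to the uniform law on them. The cube $\{0,1\}^k$ is then covered by $N$ Hamming balls of radius $k/15$, each of mass at most $e^{-k/3}$. So $k\le3\log N$, and $\mathcal C$ is a V-C class. By Dudley's bound ([7], or [19], Theorem 2.6.4), there is $v_0$ such that $\mathbb H_0(\varepsilon)\le v_0\log(2/\varepsilon)$ for all $P$ and $\varepsilon\le1$.

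Fix $P$, a finite $\mathcal D\subset\mathcal C$ and an integer $q\ge6$. Let $\mathcal N$ be a maximal $16^{-q}$-separated subclass of $\mathcal C$. To each $C\in\mathcal D$ attach $A\in\mathcal N$ such that $D=C\Delta A$ has measure at most $16^{-q}$. We construct random sets $E_1,\dots,E_q$, depending on $C$, together with the weights
$$w_0=1,\qquad w_i=16^{\mathbf 1_{E_1}+\dots+\mathbf 1_{E_i}}.$$
At step $i$, draw a fresh random $1/30$-bracketing of $\mathcal D$ with $N$ brackets for the probability $w_{i-1}P/P(w_{i-1})$. The same draw is used for all the sets $C$ having the same weight $w_{i-1}$. If $(L,U)$ is the bracket of $C$, put
$$E_i=(L\Delta A)\cup(U\Delta A).$$
In each realization, $(A,E_1,\dots,E_q)$ takes at most $|\mathcal N|N^q$ values as $C$ varies. Let $E$ be the set of points lying in at least $q/4$ of the $E_i$, and define $B_C=(A\setminus E,\ A\cup E)$.

This bracket catches $C$ outside $D$ and on $E$. A point of $D$ belongs to $E_i$ whenever the bracket of step $i$ catches $C$ there. Given the earlier steps, this has probability at least $1/2$. By comparison with a binomial variable, such a point lies outside $E$ with probability at most $e^{-q/8}\le1/2$.

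It remains to bound the size. Outside $D$, the set $E_i$ coincides with $(L\Delta C)\cup(U\Delta C)$. Hence $P(w_{i-1}\mathbf 1_{E_i\setminus D})\le P(w_{i-1})/30$. Put $y_i=1+P(w_i\mathbf 1_{\mathcal X\setminus D})$. Since $P(w_i\mathbf 1_D)\le1$, we have $P(w_i)\le y_i$, and
$$y_i\le y_{i-1}+\frac{15}{30}P(w_{i-1})\le\frac32y_{i-1},\qquad y_0\le2.$$
As $w_q\ge2^q$ on $E$, it follows that $\sigma(B_C,C)\le P(E\cup D)\le3(3/4)^q$. Thus, for every $P$ and $q\ge6$,
$$\mathbb H_*\big(\mathcal C,3(3/4)^q,P\big)\le v_0\log(2\cdot16^q)+q\log N,$$
which gives Condition 4. ∎

## 8 Appendix

**Lemma 8.1.** *Let $\mathcal D$ be finite, and let $(B_C)_{C\in\mathcal D}$ be random brackets, at most $N$ of them distinct in each realization. Suppose that, for all $C$ and $x$,*
$$\mathbf P\big(\sigma(B_C,C)\le\varepsilon/2\text{ and }B_C\text{ catches }C\text{ at }x\big)\ge1/2.$$
*Then $\mathbb H_*(\mathcal D,\varepsilon,P)\le\log(3N)$.*

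*Proof.* Let $\mathcal N$ be a maximal $\varepsilon$-separated subclass of $\mathcal D$. In some realization, at least half of its members have a bracket of size at most $\varepsilon/2$. These brackets are distinct, so $|\mathcal N|\le2N$. Whenever $\sigma(B_C,C)>\varepsilon/2$, replace $B_C$ by $(A,A)$, where $A\in\mathcal N$ and $d(A,C)\le\varepsilon$. ∎

The next lemma is a simple form of the rejection sampling used in communication complexity (see [11]).

**Lemma 8.2.** *Let $(\rho_C)$ be finitely many probabilities on a countable set, each with relative entropy at most $D$ with respect to a probability $\nu$. There are a random list of at most $4e^{8D+3}$ points, and random members $\zeta_C$ of this list, such that for every $C$ and every set $G$,*
$$\mathbf P(\zeta_C\in G)\ge\tfrac78\big(\rho_C(G)-\tfrac18\big).$$

*Proof.* Put $\lambda_C=d\rho_C/d\nu$ and $A=e^{8D+3}$. Since $\int(\log\lambda_C)_+\,d\rho_C\le D+1/e$, the set $G_C=\{\lambda_C\le A\}$ satisfies $\rho_C(G_C)\ge7/8$.

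Draw $\lceil3A\rceil$ independent points from $\nu$. For each $C$, accept each point $\zeta$ independently with probability $\lambda_C(\zeta)\mathbf 1_{G_C}(\zeta)/A$. Let $\zeta_C$ be the first accepted point, or the first point of the list if none is accepted. Some point is accepted with probability at least $1-e^{-21/8}\ge7/8$. Given this event, $\zeta_C$ has law $\rho_C(\cdot\mid G_C)$, and the bound follows. ∎

## Bibliography

[1] N. Alon, D. Haussler and E. Welzl: Partitioning and geometric embedding of range spaces of finite Vapnik-Chervonenkis dimension. *Proceedings of the Third Annual Symposium on Computational Geometry* (1987), 331-340.

[2] N. T. Andersen, E. Giné, M. Ossiander and J. Zinn: The central limit theorem and the law of the iterated logarithm for empirical processes under local conditions. *Probability Theory and Related Fields* **77** (1988), 271-305.

[3] L. M. J. Bazzi: Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing* **38** (2009), 2220-2272.

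[4] J. Dedecker, M. Kroll, F. Merlevède and M. Wendler: The empirical process of strongly mixing data. Preprint, arXiv:2612.26461 (2026).

[5] J. Dedecker and S. Louhichi: Maximal inequalities and empirical central limit theorems. In *Empirical Process Techniques for Dependent Data*. Birkhäuser, Boston, 2002, 137-159.

[6] P. Doukhan, P. Massart and E. Rio: Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré Probabilités et Statistiques* **31** (1995), 393-427.

[7] R. M. Dudley: Central limit theorems for empirical measures. *Annals of Probability* **6** (1978), 899-929.

[8] K. Fan: Minimax theorems. *Proceedings of the National Academy of Sciences USA* **39** (1953), 42-47.

[9] Y. Freund: Boosting a weak learning algorithm by majority. *Information and Computation* **121** (1995), 256-285.

[10] E. Giné and J. Zinn: Some limit theorems for empirical processes. *Annals of Probability* **12** (1984), 929-989.

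[11] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan: The communication complexity of correlation. *IEEE Transactions on Information Theory* **56** (2010), 438-449.

[12] W. Hoeffding: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** (1963), 13-30.

[13] M. Ossiander: A central limit theorem under metric entropy with $\mathbb L^2$-bracketing. *Annals of Probability* **15** (1987), 897-919.

[14] D. Paulin: Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* **20** (2015), no. 79.

[15] P.-M. Samson: Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Annals of Probability* **28** (2000), 416-461.

[16] M. Talagrand: Donsker classes of sets. *Probability Theory and Related Fields* **78** (1988), 169-191.

[17] M. Talagrand: Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* **81** (1995), 73-205.

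[18] M. Talagrand: *The Generic Chaining.* Springer, Berlin, 2005.

[19] A. W. van der Vaart and J. A. Wellner: *Weak Convergence and Empirical Processes.* Springer, New York, 1996.

[20] R. van Handel: The universal Glivenko-Cantelli property. *Probability Theory and Related Fields* **155** (2013), 911-934.
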